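# Postoptimal analysis under changes in matrix coefficients: a short proof from Cramer's rule

Claude

*Autonomous unpublished manuscript*

Consider a linear program in standard form with coefficient matrix $F+\theta G$. Freund (1985) found the Taylor series of the optimal value and of the primal and dual solutions at a nondegenerate optimal basis. He also showed that these series hold at every optimal basis when the point of expansion avoids a finite set. We give a short, self-contained proof of both statements. The series are obtained by equating coefficients, and the degenerate case rests on one fact: each entry of the simplex tableau is a quotient of polynomials of degree at most $\operatorname{rank}G$. The same fact yields a lexicographic test that decides whether a given optimal basis stays optimal under small increases, or small decreases, of $\theta$. This is a corrected form of Freund's test, which examples show to be false as printed.

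*Key words:* Linear Program, Parametric Programming, Degeneracy, Cramer's Rule, Lexicographic Order.

## 1. Introduction

This note concerns the local behavior of the linear program

$$
P(\theta):\qquad z(\theta)=\max\{\,cx \mid A^\theta x=b,\ x\ge 0\,\},\qquad A^\theta=F+\theta G,
$$

where $F$ and $G$ are $m\times n$ matrices and $\theta$ is a scalar. Such programs occur whenever one quantity, such as an efficiency or a limit on the sulfur content of a blend, enters many constraints at once. Having solved $P(\bar\theta)$, one would like to read the effect of a small change in $\theta$ from the final basis.

The first-order formula $z'(\bar\theta)=-\bar\pi G\bar x$, valid for nondegenerate primal and dual optimal solutions $\bar x$ and $\bar\pi$, goes back to Mills [11] and Saaty [12]. Freund's main result [7, Theorem 1] gives the complete Taylor series at a nondegenerate optimal basis. His Theorem 2 removes the nondegeneracy hypothesis for all but finitely many $\bar\theta$, and his Theorem 3 proposes a lexicographic test for the exceptional values. The three proofs use different tools. The first expands the basis inverse in a matrix series with a norm estimate. The second uses a decomposition of the parameter line due to Dinkelbach [5]. The third uses a lemma of Veinott [13] on linear dependence among matrix powers, followed by a sign lemma applied separately to the primal and the dual.

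Much other work starts from the classical observation that basic solutions are rational in $\theta$. Jeroslow [9] runs the simplex method over the ordered field of rational functions, while Lamond [10] and Filar, Altman and Avrachenkov [6] work with series expansions of the basis inverse. Zuidwijk [14] expresses the value of a basis through eigenvalues by means of realization theory. Derval et al. [4] certify intervals of optimality using a low-rank reduction, Krylov subspaces and remainder estimates. Boveroux et al. [1] use Cramer's rule and degree bounds to place the decision problems for optimizing $z(\theta)$ over an interval in NP.

Our aim is to obtain Freund's results with as little machinery as possible. In Section 2 we find the series by equating coefficients in the equations that define the basic solutions. The saving there is modest, since the original argument is already short. The larger saving is in Section 3, where one application of Cramer's rule replaces all three lemmas of [7] and treats the primal and the dual together. With $r=\operatorname{rank}G$, the numerators in the tableau have degree at most $r$. A nonzero numerator therefore has at most $r$ roots, which gives Theorem 2, and vanishes to order at most $r$, which gives Theorem 3.

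The ingredients are not new. Treating the objective as a row of the tableau is standard (Dantzig [3]), as is equating coefficients in a perturbed linear system. Quotients of determinants already appear in Freund's proof of finiteness. The idea that a degree bound limits the number of series coefficients to be inspected is one that I recall from the asymptotic simplex method [6]. The contribution here is to derive the whole degenerate theory from a single bound.

Theorems 1 and 2 of [7] are proved at full strength, the latter with an explicit bound on the number of exceptions. Theorem 3 of [7] is false as printed, and we prove it with two corrections. A missing term is restored to the reduced costs, and part (i) is made to refer to the breakpoints of the given basis. The closing examples show that both corrections are needed.

## 2. Taylor series at a nondegenerate optimal basis

Assume $m\le n$ and $G\ne0$, and let $r=\operatorname{rank}G$. The vectors $c$ and $\pi$ are rows. The dual of $P(\theta)$ is

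$$
D(\theta):\qquad \min\{\,\pi b\mid \pi A^\theta\ge c\,\}.
$$

Let $\beta\subset\{1,\dots,n\}$ have $m$ elements, and let $\alpha$ be its complement. Subscripts select columns or components. We call $\beta$ a *basis* at $\theta$ if $d(\theta)=\det A^\theta_\beta\neq0$. Its basic solutions $x(\theta)$ and $\pi(\theta)$ are then defined by

$$
A^\theta_\beta\,x_\beta(\theta)=b,\qquad x_\alpha(\theta)=0,\qquad \pi(\theta)A^\theta_\beta=c_\beta. \tag{1}
$$

Collect the basic variables and the nonbasic reduced costs in one column vector $w(\theta)$:

$$
w_j(\theta)=
\begin{cases}
x_j(\theta), & j\in\beta,\\
\pi(\theta)A^\theta_j-c_j, & j\in\alpha.
\end{cases} \tag{2}
$$

The basis is *optimal* at $\theta$ if $w(\theta)\ge0$, and *nondegenerate optimal* if $w(\theta)>0$. By (1), $cx(\theta)=\pi(\theta)b$. Weak duality thus shows that the basic solutions of an optimal basis solve $P(\theta)$ and $D(\theta)$.

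A statement holds *near* $\bar\theta$, $\bar\theta^+$ or $\bar\theta^-$ if, for some $\varepsilon>0$, it holds on $(\bar\theta-\varepsilon,\bar\theta+\varepsilon)$, $[\bar\theta,\bar\theta+\varepsilon)$ or $(\bar\theta-\varepsilon,\bar\theta]$, respectively. For a basis $\beta$ at $\bar\theta$, write

$$
t=\theta-\bar\theta,\qquad A=A^{\bar\theta},\qquad B=A_\beta,\qquad \bar x=x(\bar\theta),\qquad \bar\pi=\pi(\bar\theta).
$$

**Theorem 1** (Freund [7]). *Let $\beta$ be a nondegenerate optimal basis at $\bar\theta$. Near $\bar\theta$, it remains nondegenerate optimal, $x(\theta)$ and $\pi(\theta)$ are the only optimal solutions of $P(\theta)$ and $D(\theta)$, and the following hold for every $k\ge1$:*

$$
\begin{aligned}
\text{(i)}\quad & z(\theta)=\sum_{i\ge0}t^i\,c_\beta(-B^{-1}G_\beta)^i\bar x_\beta,\\
\text{(ii)}\quad & z^{(k)}(\theta)=\sum_{i\ge k}\frac{i!}{(i-k)!}\,t^{i-k}\,c_\beta(-B^{-1}G_\beta)^i\bar x_\beta,\\
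\text{(iii)}\quad & x_\beta(\theta)=\sum_{i\ge0}t^i(-B^{-1}G_\beta)^i\bar x_\beta,\qquad x_\alpha(\theta)=0,\\
\text{(iv)}\quad & \pi(\theta)=\sum_{i\ge0}t^i\,\bar\pi(-G_\beta B^{-1})^i,\\
\text{(v)}\quad & z^{(k)}(\bar\theta)=k!\,c_\beta(-B^{-1}G_\beta)^k\bar x_\beta .
\end{aligned}
$$

*Without nondegeneracy, (i)–(v) still hold near $\bar\theta$, $\bar\theta^+$ or $\bar\theta^-$, provided that $\beta$ is optimal there. In the last two cases the derivatives at $\bar\theta$ are one-sided.*

The case $k=1$ of (v) is the formula of Mills and Saaty. The final assertion reduces the degenerate case to the question of where $\beta$ stays optimal.

**Proof of Theorem 1.** Let $\beta$ be any basis at $\bar\theta$. By Cramer's rule, $x_\beta(\theta)$ and $\pi(\theta)$ are rational functions with denominator $d$, and $d(\bar\theta)\ne0$. Near $\bar\theta$ they are therefore the sums of their Taylor series, say $\sum t^ix^{[i]}$ and $\sum t^i\pi^{[i]}$. Since $A^\theta_\beta=B+tG_\beta$, the coefficients of $t^i$ in (1) give

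$$
Bx^{[i]}=-G_\beta x^{[i-1]},\qquad \pi^{[i]}B=-\pi^{[i-1]}G_\beta\qquad(i\ge1). \tag{3}
$$

As $x^{[0]}=\bar x_\beta$ and $\pi^{[0]}=\bar\pi$, this proves (iii) and (iv). On an interval where $\beta$ is optimal we have $z(\theta)=c_\beta x_\beta(\theta)$. This gives (i), and termwise differentiation gives (ii) and (v).

If $w(\bar\theta)>0$, then $w(\theta)>0$ near $\bar\theta$ by continuity. Complementary slackness then forces all optimal solutions $x$ and $\pi$ to satisfy $x_\alpha=0$ and $\pi A^\theta_\beta=c_\beta$, so they are the solutions of (1). □

By (3), each further term of either series costs one multiplication by $G_\beta$ and one solve with $B$ or its transpose.

## 3. Taylor series at an arbitrary optimal basis

The *critical region* of $\beta$ is the set $R_\beta$ of those $\theta$ at which $\beta$ is an optimal basis. We call its boundary points the *breakpoints of $\beta$*. Their union over all $\beta$ is Freund's set $E$ of breakpoints. Form the $(m+1)\times(n+2)$ matrix

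$$
M(\theta)=\begin{pmatrix}1&-c&0\\0&A^\theta&b\end{pmatrix}.
$$

A *maximal minor* of $M$ is the determinant of $m+1$ of its columns. In particular, $d(\theta)$ is the maximal minor formed by the first column and the columns belonging to $\beta$.

**Lemma 1.** *Every maximal minor of $M(\theta)$ is a polynomial of degree at most $r$. For each $\beta$ and $j$ there is a polynomial $p_j$, equal up to sign to a maximal minor, such that $w_j(\theta)=p_j(\theta)/d(\theta)$ whenever $d(\theta)\ne0$.*

**Proof.** By adding multiples of rows to other rows, we can make all but $r$ rows of $G$ zero. The same operations on the last $m$ rows of $M$ preserve its maximal minors, and leave $\theta$ in only $r$ rows, where it occurs linearly. This proves the degree bound.

For the second statement, write down the simplex tableau:

$$
\begin{pmatrix}1&-c_\beta\\0&A^\theta_\beta\end{pmatrix}^{-1}M(\theta)
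=\begin{pmatrix}1&\pi(\theta)A^\theta-c&\pi(\theta)b\\0&(A^\theta_\beta)^{-1}A^\theta&x_\beta(\theta)\end{pmatrix}.
$$

Each $w_j$ is an entry of a nonbasic column or of the last column. The inverted matrix consists of columns of $M$ and has determinant $d$. By Cramer's rule, $d\,w_j$ is the determinant obtained on replacing one of these columns by another column of $M$. □

Counting the roots of the minors gives the following.

**Theorem 2** (Freund [7], with an explicit bound). *The set $E$ has at most $r\binom{n+2}{m+1}$ elements. If $\bar\theta\notin E$, then every optimal basis at $\bar\theta$, degenerate or not, remains optimal near $\bar\theta$ and satisfies equations (i)–(v) of Theorem 1 there.*

**Proof of Theorem 2.** Let $Z$ be the set of real roots of those maximal minors that are not identically zero. By Lemma 1, $|Z|\le r\binom{n+2}{m+1}$, and the signs of the maximal minors at $\theta$ determine which bases are optimal at $\theta$. These signs ($+$, $-$ or $0$) are constant near any point outside $Z$. Hence $E\subset Z$. If $\bar\theta\in R_\beta\setminus E$, then $\bar\theta$ is interior to $R_\beta$, and the final assertion of Theorem 1 applies. □

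It remains to decide whether a given optimal basis stays optimal on a given side of $\bar\theta$. The answer can depend on a term of high order. For example, consider

$$
\max\{\,x_1\mid x_i-\theta x_{i+1}=1\ \ (i=1,\dots,m),\ x\ge0\,\}, \tag{4}
$$

where $r=m$. The basis $\beta=\{1,\dots,m\}$ is optimal at $\bar\theta=0$. Here $\pi(\theta)=(1,\theta,\dots,\theta^{m-1})$ and $w_{m+1}(\theta)=-\theta^m$, so the loss of optimality for $\theta>0$ first shows at order $r$. We shall see that no higher order is ever needed.

Let $w^{[k]}$ be the coefficient of $t^k$ in $w(\theta)$. Then $w^{[0]}=w(\bar\theta)$, and substituting $A^\theta=A+tG$ in (2) gives, for $k\ge1$,

$$
w^{[k]}_\beta=x^{[k]},\qquad w^{[k]}_j=\pi^{[k]}A_j+\pi^{[k-1]}G_j\quad(j\in\alpha). \tag{5}
$$

These vectors are computed from (3) without pivoting. Put

$$
W_+=\big[\,w^{[0]},\,w^{[1]},\dots,w^{[r]}\,\big],\qquad
W_-=\big[\,w^{[0]},\,-w^{[1]},\dots,(-1)^rw^{[r]}\,\big].
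$$

Write $W\succeq0$ if the first nonzero entry of every nonzero row of $W$ is positive.

**Theorem 3** (corrected form of [7, Theorem 3]). *Let $\beta$ be an optimal basis at $\bar\theta$. Then:*

(i) *$\bar\theta$ is not a breakpoint of $\beta$ if and only if $W_+\succeq0$ and $W_-\succeq0$.*

(ii) *$\beta$ is optimal near $\bar\theta^+$ if and only if $W_+\succeq0$. In that case equations (i)–(v) of Theorem 1 hold near $\bar\theta^+$, with right derivatives.*

(iii) *$\beta$ is optimal near $\bar\theta^-$ if and only if $W_-\succeq0$. In that case they hold near $\bar\theta^-$, with left derivatives.*

**Proof.** Fix $j$. If $w_j$ vanishes near $\bar\theta$, then row $j$ of $W_+$ is zero. Otherwise $w_j=at^k+O(t^{k+1})$ for some $k\ge0$ and $a\neq0$, and so

$$
p_j=d\,w_j=a\,d(\bar\theta)\,t^k+O(t^{k+1}).
$$

Since $d(\bar\theta)\ne0$, Lemma 1 gives $k\le\deg p_j\le r$. Thus $a$ is the first nonzero entry of row $j$ of $W_+$, and it has the sign of $w_j$ for small $t>0$. Consequently $w\ge0$ near $\bar\theta^+$ exactly when $W_+\succeq0$. With the final assertion of Theorem 1, this proves (ii). Replacing $t$ by $-t$ proves (iii), and the two together give (i). □

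The proof is unchanged if $r$ is replaced by a larger integer, such as $m$. Example (4) shows that it cannot in general be replaced by $r-1$ or by $\operatorname{rank}G_\beta$.

We finish by comparing Theorem 3 with the printed version. Freund tests only the rows with $w_j(\bar\theta)=0$, and our leading column $w^{[0]}\ge0$ has the same effect. The rows of $W_+$ and $W_-$ indexed by $\beta$ give exactly his conditions on the matrices $\bar X^m$ and $\bar Y^m$. There are two differences.

First, the $k$th columns of his dual matrices $\bar C^m$ and $\bar D^m$ are formed from $\pi^{[k]}A$ alone, without the term $\pi^{[k-1]}G$ in (5). Consider

$$
\max\{\,x_1+x_2\mid x_1+(1-\theta)x_2=1,\ x\ge0\,\}
$$

with the optimal basis $\beta=\{1\}$ at $\bar\theta=0$. Since $G_\beta=0$, all four of his matrices vanish, and the printed theorem gives $z(\theta)=1$ near $0^+$. In fact $z(\theta)=1/(1-\theta)$ for $0\le\theta<1$. The corrected test detects the change of basis, because the second row of $W_+$ is $(0,-1)$.

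Second, part (i) of the printed theorem says that the test is passed exactly when $\bar\theta\notin E$. By Theorem 3, the corrected test is passed whenever $\bar\theta\notin E$. The converse fails, since $\bar\theta$ may be a breakpoint of another basis. For positive integers $a_1,\dots,a_q$, take the zero objective and the constraints

$$
v=1,\qquad \sum_{i=1}^q a_iy_i-\theta v=0,\qquad y_i+u_i=1\ \ (i=1,\dots,q),\qquad v,y,u\ge0 .
$$

A basis has $q+2$ elements and must contain $v$ and a member of each pair $\{y_i,u_i\}$. It therefore contains exactly one whole pair, say $\{y_h,u_h\}$, and every such choice is a basis. Let $\sigma$ be the sum of the $a_i$ for which $i\ne h$ and $y_i$ is basic. Then $y_h=(\theta-\sigma)/a_h$ and $u_h=1-y_h$, so $R_\beta=[\sigma,\sigma+a_h]$. Hence $E$ is the set of subset sums of $a_1,\dots,a_q$. For $(a_1,a_2)=(1,2)$, the basis with critical region $[0,2]$ passes the corrected test at $\bar\theta=1$, although $1\in E$.

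This example also shows why part (i) should refer to a single basis. For any integer $\bar\theta\in[0,\sum a_i]$, an optimal basis is found by raising $y_1,y_2,\dots$ in turn. Yet deciding whether $\bar\theta\in E$ is the subset sum problem, which is NP-complete [8]. Unless $\mathrm P=\mathrm{NP}$, therefore, no polynomial-time test decides membership in $E$ from the data and one optimal basis. The construction is in the spirit of the proof by Chandrasekaran, Kabadi and Murty [2] that testing for degeneracy is NP-complete.
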